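\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Complexity Proof for the Bregman Proximal Stochastic Gradient Method with Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu, Cui and Han showed that the Bregman proximal stochastic gradient method with extrapolation (BPSGE), run with a variance reduced estimator, finds an $\varepsilon$-stationary point in expectation within $\mathcal{O}(\varepsilon^{-2})$ iterations. We give a short, self-contained proof with the same assumptions and stepsizes. We keep a term that their analysis discards, the gap between the Bregman model and the objective. These gaps are summable, and each one bounds a subgradient up to the error of the estimator. No Lyapunov function is needed, and the dependence on the Lipschitz constants of the gradients improves from quadratic to linear. Separately, we show by an example that their finite length theorem is false for general variance reduced estimators.
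\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{problem}
\min_{x\in\overline{C}}\ \Phi(x):=f(x)+h(x),
\end{equation}
where $C\subset\R^d$ is nonempty, open and convex, $f=\frac1n\sum_{i=1}^n f_i$ is differentiable and possibly nonconvex, and $h$ is weakly convex. The curvature of $f$ is measured against a kernel $\psi$, so $\nabla f$ need not be globally Lipschitz.

\textbf{Deterministic Bregman type methods.} The descent lemma relative to a kernel \citep{BBT17} led to the nonconvex Bregman proximal gradient method of \citet{BSTV18} and to the inertial version of \citet{MOPS20}. A step of these methods with stepsize $\eta$ is a proximal point step for $\Phi$ with kernel $\psi/\eta-f$; see \citet{ATP21} and \citet{LTAP22}. In particular, it minimizes a majorant of $\Phi$. For exact majorization-minimization, \citet[Proposition~2.1]{Mairal13} proved asymptotic stationarity by summing the gaps between majorant and objective, and bounding the gradient of each gap by its value.

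\textbf{Stochastic Bregman type methods.} \citet{WH23} brought the abstract variance reduction condition of \citet{SPRING} to the Bregman setting. \citet{WLCH24} added extrapolation, which gives BPSGE. Their main result, Theorem~2 of that paper, is the $\mathcal{O}(\varepsilon^{-2})$ complexity bound. Its proof builds a four-term Lyapunov sequence whose decrease contains three consecutive steps. It then bounds a subgradient by these steps and the memory of the estimator, and tunes a further parameter to absorb that memory.

Later bounds of the same order concern other settings. \citet{LWCX24} treat tensor decomposition. \citet{Jin26} bound a proximal residual for SAGA with convex $h$ and no extrapolation, and \citet{Zhang26} treats a Riemannian method. We know of no earlier simplification of the proof for BPSGE. Table~\ref{compare} compares that proof with ours.

\begin{table}[ht]
\centering\small
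\begin{tabular}{l|c|c}\hline
 & \citet{WLCH24} & This paper\\\hline
Lyapunov sequence & four terms & none\\
Majorization gap & discarded & summed\\
Subgradient bounded by & three steps and estimator memory & one gap and one error\\
Extra parameter to tune & $\sigma$ & none\\
Coefficient of $\E\Psi_1/K$ & $\mathcal{O}((M^2+\gamma^2)/\epsilon)$ & $\max\{3M/\eta,\ 9\gamma^2/\epsilon\}$\\\hline
\end{tabular}
\caption{The two proofs, in the notation of Theorem~\ref{main} and Remark~\ref{strength}. One always has $M\ge1/\eta$.}
\label{compare}
\end{table}

The paper makes two contributions.
\begin{itemize}
\item We prove the complexity theorem at full strength from two elementary inequalities (Theorem~\ref{main}). The sublinear rate for the steps is obtained on the way (Theorem~\ref{summable}).
\item We show that the finite length statement \citep[Theorem~3]{WLCH24} is false in its stated generality (Proposition~\ref{example}). The complexity proof does not depend on this example.
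\end{itemize}

Our proof carries Mairal's argument over to inexact gradients and extrapolation, and its other ingredients are also known. The three-point inequality goes back to \citet{CT93}. Bounding the accumulated error by the accumulated steps is standard for SARAH \citep{NLST17}. The weighting by stepsizes and the constant $\gamma$ are as in \citet{WLCH24}. Every inequality we need from these works is proved below.

Sections~\ref{prelim} and~\ref{alg} fix the setting, Section~\ref{analysis} states the results, and Section~\ref{concl} concludes.

\section{Preliminary}\label{prelim}
The norm is Euclidean and $\partial$ is the limiting subdifferential. For a function $\phi$ differentiable at $y$, put
\[
D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .
\]

\begin{definition}[Kernel generating distance]
A kernel for $C$ is a proper, lower semicontinuous, convex function $\psi$ that is $C^1$ on $C$ and has $\dom\psi\subset\overline C$ and $\dom\partial\psi=C$.
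\end{definition}

\begin{definition}[Smooth adaptability]
For $\bar L>0$ and $\underline L\ge0$, the pair $(f,\psi)$ is $(\bar L,\underline L)$-smooth adaptable if $-\underline L D_\psi\le D_f\le\bar L D_\psi$ on $C\times C$.
\end{definition}

\begin{definition}[$\varepsilon$-stationary point]
A random point $x$ is $\varepsilon$-stationary in expectation if $\E\dist(0,\partial\Phi(x))\le\varepsilon$.
\end{definition}

\section{Algorithm}\label{alg}
The assumptions and the method are those of \citet{WLCH24}.

\begin{assumption}\label{a1}
$\psi$ is a kernel for $C$. The functions $f$ and $h$ are proper and lower semicontinuous, $f$ is $C^1$ on $C$, $\dom\psi\subset\dom f$, and $\dom h\cap C\ne\emptyset$. The value $\mathcal V:=\inf_{\overline C}\Phi$ is finite.
\end{assumption}

\begin{assumption}\label{a2}
$\psi-\frac12\|\cdot\|^2$ is convex on $C$, $h+\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha\ge0$, and $(f,\psi)$ is $(\bar L,\underline L)$-smooth adaptable.
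\end{assumption}

\begin{algorithm}[ht]
\caption{BPSGE \citep{WLCH24}}\label{bpsge}
\textbf{Input:} $x_{-1}=x_0\in C$ and constants $0<\epsilon<\delta<1$. For $k=0,1,\dots$:
\begin{algorithmic}[1]
\STATE Pick $\beta_k\in[0,1)$ so that $\bar x_k=x_k+\beta_k(x_k-x_{k-1})$ lies in $C$ and, if $k\ge1$,
\begin{equation}\label{extra}
(1+\underline L\eta_{k-1})D_\psi(x_k,\bar x_k)\le(\delta-\epsilon)D_\psi(x_{k-1},x_k).
\end{equation}
\STATE Sample an estimate $\tilde\nabla f(\bar x_k)$ of $\nabla f(\bar x_k)$.
\STATE With a stepsize $\eta_k>0$, take
\begin{equation}\label{update}
x_{k+1}\in\argmin_{x\in\overline C}\Big\{h(x)+\langle\tilde\nabla f(\bar x_k),x-\bar x_k\rangle+\frac1{\eta_k}D_\psi(x,\bar x_k)\Big\}.
\end{equation}
\end{algorithmic}
\end{algorithm}

The iterates are understood to lie in $C$, as \eqref{extra} requires. We write $\E_k$ for expectation given the history before the sampling in iteration $k$. This history determines $x_k$, $\beta_k$ and $\eta_k$, and $x_0,\eta_0$ are deterministic. Set
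\[
\Delta_k:=\Phi(x_k)-\mathcal V,\qquad D_k:=D_\psi(x_{k-1},x_k),\qquad e_k:=\tilde\nabla f(\bar x_k)-\nabla f(\bar x_k).
\]
Then $\Delta_k\ge0$, $D_0=0$ and $\|x_k-x_{k-1}\|^2\le2D_k$.

\begin{definition}[Variance reduced stochastic gradient]\label{vr}
The estimator is variance reduced, with constants $V_1,V_\Gamma\ge0$ and $\tau\in(0,1]$, if there are random variables $\Gamma_k\ge0$, determined by the same history as $x_k$, such that for $k\ge1$
\begin{align}
\E_k\|e_k\|^2&\le\Gamma_k+V_1\big(\|x_k-x_{k-1}\|^2+\|x_{k-1}-x_{k-2}\|^2\big),\label{mse}\\
\E_k\Gamma_{k+1}&\le(1-\tau)\Gamma_k+V_\Gamma\big(\|x_k-x_{k-1}\|^2+\|x_{k-1}-x_{k-2}\|^2\big).\label{decay}
\end{align}
\end{definition}

With $\gamma:=\sqrt{2(V_1+V_\Gamma/\tau)}$, the stepsize rule is
\begin{equation}\label{step}
\eta_{k+1}\le\eta_k\le\min\Big\{\frac1{\bar L},\ \frac{1-\delta}{\alpha+2\gamma}\Big\}\qquad(k\ge0).
\end{equation}
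To allow a direct comparison, we express the bounds through the initial quantity of \citet{WLCH24},
\[
\Psi_1:=\eta_0\Delta_1+\Big(1-\eta_0\alpha-\eta_0\gamma-\frac\epsilon3\Big)D_1+\frac{\eta_0\Gamma_1}{2\tau\gamma}.
\]
Its three coefficients are positive by \eqref{step}. We assume $\E\Psi_1<\infty$, since otherwise the bounds are trivial.

\begin{remark}\label{conventions}
The conditions $\mathcal V>-\infty$, $\gamma>0$, $\Gamma_k\ge0$ and the case $k=0$ of \eqref{step} are all used, tacitly, in the original proof. The original definition of variance reduction also has two further clauses:
\begin{itemize}
\item $\E_k\|e_k\|\le\Upsilon_k+V_2(\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|)$ for some random $\Upsilon_k$ and constant $V_2$;
\item $\E\Gamma_k\to0$ and $\E\Upsilon_k\to0$ whenever $\E\|x_k-x_{k-1}\|^2\to0$.
\end{itemize}
As in \citet{Zhang26}, we do not need them. In fact they hold automatically with $\Upsilon_k=\sqrt{\Gamma_k}$ and $V_2=\sqrt{V_1}$, by \eqref{mse}, \eqref{decay} and Jensen's inequality.
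\end{remark}

\section{Convergence Analysis}\label{analysis}
Throughout this section, Assumptions~\ref{a1} and~\ref{a2} hold, and Algorithm~\ref{bpsge} is run with a variance reduced estimator and stepsizes satisfying \eqref{step}. The proofs are in Appendix~\ref{proofs}.

\subsection{Subsequential Convergence Analysis}
Define the \emph{majorization gap} and its value at the new iterate by
\[
G_k(x):=\frac1{\eta_k}D_\psi(x,\bar x_k)-D_f(x,\bar x_k),\qquad g_k:=G_k(x_{k+1}).
\]
Since $\eta_k\le1/\bar L$, we have $G_k\ge0$ on $C$. Up to an additive constant, the function minimized in \eqref{update} is
\begin{equation}\label{model}
m_k:=\Phi+G_k+\langle e_k,\cdot\rangle .
\end{equation}
Comparing its values at $x_k$ and $x_{k+1}$ gives the first inequality.

\begin{lemma}\label{descent}
For every $k\ge1$ and on every sample path,
\[
\eta_k(\Delta_{k+1}+g_k)+(\delta+\gamma\eta_k)D_{k+1}\le\eta_{k-1}\Delta_k+(\delta-\epsilon)D_k+\frac{\eta_k}{2\gamma}\|e_k\|^2 .
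\]
\end{lemma}

The second inequality is all that we use about the estimator.

\begin{lemma}\label{error}
Let $a_k=\eta_k$ for all $k$, or $a_k=1$ for all $k$. Then, for every $K\ge1$,
\[
\E\sum_{k=1}^K a_k\|e_k\|^2\le\frac{a_0}{\tau}\E\Gamma_1+2\gamma^2\,\E\sum_{k=1}^K a_{k-1}D_k .
\]
\end{lemma}

Together they show that the gaps and the steps are summable.

\begin{theorem}\label{summable}
We have
\[
\E\sum_{k=1}^\infty\Big(\eta_kg_k+\frac{2\epsilon}3D_k\Big)\le\E\Psi_1 .
\]
In particular, $\E D_k\to0$ and $\min_{1\le k\le K}\E D_k\le3\E\Psi_1/(2\epsilon K)$.
\end{theorem}

The last bound is the rate in Theorem~1 of \citet{WLCH24}, with half the constant.

\subsection{Global Convergence Analysis}
For the complexity bound, \citet{WLCH24} take $C=\R^d$, bounded iterates, and $\nabla f_i,\nabla\psi$ Lipschitz with constants $M_1,M_2$ on every bounded set. We need only the following consequence.

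\begin{assumption}\label{a3}
$C=\R^d$. For some $R\in(0,\infty]$, almost surely $\|x_k\|\le R$ for all $k$, and $\nabla f$ and $\nabla\psi$ are Lipschitz on $\{x:\|x\|\le5R\}$ with constants $M_1$ and $M_2$.
\end{assumption}

By \eqref{model}, $-\nabla G_k(x_{k+1})-e_k$ is a subgradient of $\Phi$ at $x_{k+1}$. A smooth nonnegative function has a small gradient wherever its value is small, so Theorem~\ref{summable} leads directly to the main theorem.

\begin{theorem}\label{main}
Suppose also that Assumption~\ref{a3} holds and that $\eta_k\ge\eta$ for a constant $\eta>0$. Put $M:=M_1+M_2/\eta$ and $A:=\max\{3M/\eta,\ 9\gamma^2/\epsilon\}$. If $\hat k$ is uniform on $\{2,\dots,K+1\}$ and independent of the run, then
\begin{equation}\label{rate}
\E\big[\dist(0,\partial\Phi(x_{\hat k}))^2\big]\le\frac1K\Big(A\,\E\Psi_1+\frac3\tau\E\Gamma_1\Big).
\end{equation}
Hence $K=\mathcal O(\varepsilon^{-2})$ iterations make $x_{\hat k}$ an $\varepsilon$-stationary point in expectation.
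\end{theorem}

\begin{remark}\label{strength}
Theorem~2 of \citet{WLCH24} is \eqref{rate} with $A$ replaced by $A'=\bar\rho/(\epsilon/6-\sigma)$, for a constant $\bar\rho>0$ and some $\sigma\in(0,\epsilon/6)$. It follows from Theorem~\ref{main} by taking $\sigma$ close to $\epsilon/6$.

The particular constants in their proof are covered too. They satisfy\footnote{Their $\bar\rho$ is printed with $M_2^2/\eta$, because the factor $1/\eta_k$ is left unsquared in the proof of their Lemma~4. We use the corrected value.}
\[
A'=\frac6\epsilon\Big(\bar\rho+\frac{3V_\Gamma}\tau\Big),\qquad \bar\rho\ge\max\Big\{6M_1^2+\frac{6M_2^2}{\eta^2},\ 3V_1\Big\}.
\]
Thus $9\gamma^2/\epsilon\le A'$. Strong convexity gives $M_2\ge1$, so $3M/\eta\le3M^2\le\bar\rho\le A'$. Therefore $A\le A'$.
\end{remark}

Theorem~3 of \citet{WLCH24} makes a further claim under the same hypotheses: if $\Phi$ is semialgebraic, and so has a Kurdyka--{\L}ojasiewicz (K{\L}) exponent, then either some iterate is stationary or $\sum_k\E\|x_{k+1}-x_k\|<\infty$. The argument relies on a K{\L} inequality in expectation from \citet{SPRING}. \citet{Zhang26} showed that this inequality can fail, using a process that still has finite length. The conclusion can fail as well.

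\begin{proposition}\label{example}
Let $C=\R^3$, $h=0$, $\psi=\frac12\|\cdot\|^2$ and $\beta_k=0$. There are a compactly supported semialgebraic $C^2$ function $f$, an initial point, a variance reduced estimator and a constant stepsize satisfying \eqref{step} for which the iterates are uniformly bounded, no iterate is stationary, and
\[
\mathbb P\Big(\sum_{k=0}^\infty\|x_{k+1}-x_k\|=\infty\Big)\ge\frac12 .
\]
\end{proposition}

With $f_i=f$, and in view of Remark~\ref{conventions}, this example meets every hypothesis of that theorem. Its estimator is biased, which the definition allows, and is built for the purpose. The example does not decide the question for SAGA or SARAH.

\section{Conclusion}\label{concl}
A BPSGE step minimizes the objective plus a nonnegative gap plus a linear error. Summing the gaps and the squared errors proves the $\mathcal O(\varepsilon^{-2})$ bound for the full range of stepsizes and extrapolation parameters. Finite length of the iterates requires more than the abstract variance reduction property.

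\appendix
\section{Mathematical Proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{descent}}
\begin{proof}
Let $\mu=1/\eta_k-\alpha$. The function $m_k-\mu\psi$ equals $h+\alpha\psi$ plus an affine function, so it is convex on $C$. Since $x_{k+1}$ minimizes $m_k$, this convex function has the subgradient $-\mu\nabla\psi(x_{k+1})$ at $x_{k+1}$. The subgradient inequality reads $m_k(x_{k+1})+\mu D_{k+1}\le m_k(x_k)$, that is,
\[
\Delta_{k+1}+g_k+\mu D_{k+1}\le\Delta_k+G_k(x_k)+\langle e_k,x_k-x_{k+1}\rangle .
\]
By Young's inequality, the inner product is at most $\gamma D_{k+1}+\|e_k\|^2/(2\gamma)$. By \eqref{extra} and $\eta_k\le\eta_{k-1}$,
\[
\eta_kG_k(x_k)\le(1+\underline L\eta_k)D_\psi(x_k,\bar x_k)\le(\delta-\epsilon)D_k .
\]
Multiply the first display by $\eta_k$ and insert these two bounds. The claim follows because \eqref{step} gives $\eta_k(\mu-\gamma)\ge\delta+\gamma\eta_k$ and $\eta_k\Delta_k\le\eta_{k-1}\Delta_k$.
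\end{proof}

\subsection{Proof of Lemma~\ref{error}}
\begin{proof}
Adding $1/\tau$ times \eqref{decay} to \eqref{mse} gives
\[
\E_k\big[\|e_k\|^2+\Gamma_{k+1}/\tau\big]\le\Gamma_k/\tau+\gamma^2(D_k+D_{k-1}).
\]
Multiply by $a_k$, take expectations and sum over $1\le k\le K$. The $\Gamma$ terms telescope, since $a_k\Gamma_k\le a_{k-1}\Gamma_k$. Finally $D_0=0$, and each other $D_k$ has coefficient at most $\gamma^2(a_k+a_{k+1})\le2\gamma^2a_{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{summable}}
\begin{proof}
Since $\E\Psi_1<\infty$, the two lemmas show by induction that all expectations below are finite. Sum Lemma~\ref{descent} over $1\le k\le K$ and apply Lemma~\ref{error} with $a_k=\eta_k$:
\[
\E\Big[\sum_{k=1}^K\eta_kg_k+\sum_{k=2}^{K+1}(\delta+\gamma\eta_{k-1})D_k\Big]
\le\E\Big[\eta_0\Delta_1+\frac{\eta_0\Gamma_1}{2\tau\gamma}+\sum_{k=1}^K(\delta+\gamma\eta_{k-1}-\epsilon)D_k\Big].
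\]
Cancel the common terms, drop the term in $D_{K+1}$, and use $\delta+\gamma\eta_0\le1-\eta_0\alpha-\eta_0\gamma$:
\[
\E\sum_{k=1}^K(\eta_kg_k+\epsilon D_k)\le\E\Big[\eta_0\Delta_1+\frac{\eta_0\Gamma_1}{2\tau\gamma}+(\delta+\gamma\eta_0)D_1\Big]\le\E\Psi_1+\frac\epsilon3\E D_1 .
\]
Move the last term to the left and let $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
Let $w=\nabla G_k(x_{k+1})$. The map $\nabla G_k$ is $M$-Lipschitz on the ball of radius $5R$ and vanishes at $\bar x_k$, where $\|\bar x_k\|\le3R$. So $\|w\|\le4MR$, and $x_{k+1}-w/M$ lies in that ball. The quadratic upper bound for a function with Lipschitz gradient gives
\[
0\le G_k(x_{k+1}-w/M)\le g_k-\frac{\|w\|^2}{2M}.
\]
Since $x_{k+1}$ minimizes \eqref{model}, we have $-w-e_k\in\partial\Phi(x_{k+1})$. Hence
\[
\dist(0,\partial\Phi(x_{k+1}))^2\le\tfrac32\|w\|^2+3\|e_k\|^2\le3Mg_k+3\|e_k\|^2 .
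\]
Sum over $k$, and apply Lemma~\ref{error} with $a_k=1$ and then Theorem~\ref{summable}:
\[
\E\sum_{k=1}^K\dist(0,\partial\Phi(x_{k+1}))^2
\le\E\sum_{k=1}^K\big(3Mg_k+6\gamma^2D_k\big)+\frac3\tau\E\Gamma_1
\le A\,\E\Psi_1+\frac3\tau\E\Gamma_1 .
\]
Dividing by $K$ gives \eqref{rate}, and Jensen's inequality gives the iteration count.
\end{proof}

\section{The Counterexample to Finite Length}
The function below has two nearby curves along which gradient descent moves slowly in opposite directions. An unstable third coordinate makes the gradient large enough to permit random jumps between the curves, so the iterates can travel back and forth forever.

\begin{proof}[Proof of Proposition~\ref{example}]
\emph{The function.} Fix a semialgebraic $C^2$ function $\chi$ equal to $1$ on $Q=[-\frac12,\frac12]^3$ and to $0$ outside $[-\frac34,\frac34]^3$, for instance a product of splines. For an integer $m\ge2$ let
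\[
f(u,v,z)=\chi(u,v,z)\Big(\frac{u^3}3-uv^{2m}-\frac{z^2}2\Big).
\]
On $[-\frac34,\frac34]$, the function $v^{2m}$ and its first two derivatives are bounded uniformly in $m$. So $\nabla f$ has a Lipschitz constant $L\ge1$ that does not depend on $m$. For $s=\pm1$ and $(sv^m,v,z)\in Q$,
\begin{equation}\label{grad}
\nabla f(sv^m,v,z)=(0,\,-2msv^{3m-1},\,-z).
\end{equation}
Take $\bar L=\underline L=L$, $\alpha=0$, $\delta=\frac12$, $\epsilon=\frac14$, and
\[
\eta_k=\eta=\frac1{2L},\qquad c=\frac1{432},\qquad p=\frac{c}{98L^2}.
\]
Define $\kappa>0$ by $1-p=(1+\eta)^{-\kappa}$. As $\kappa$ does not depend on $m$, we can now fix $m$ with $m\kappa\ge2$.

\emph{A sufficient condition for variance reduction.} The iteration is $x_{k+1}=x_k-\eta(\nabla f(x_k)+e_k)$, so prescribing the iterates defines an estimator. We will ensure that
\begin{equation}\label{relative}
\E_k\|e_k\|^2\le c\|\nabla f(x_k)\|^2\qquad(k\ge0).
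\end{equation}
For $k\ge1$, the iteration gives $\|\nabla f(x_k)\|\le\|e_{k-1}\|+3L\|x_k-x_{k-1}\|$. Thus \eqref{relative} implies
\[
\E_k\|e_k\|^2\le2c\|e_{k-1}\|^2+18cL^2\|x_k-x_{k-1}\|^2 .
\]
Definition~\ref{vr} then holds with $\Gamma_k=\|e_{k-1}\|^2$, $\tau=\frac12$ and $V_1=V_\Gamma=L^2/24$. This gives $\gamma=L/2$, so \eqref{step} holds.

\emph{The path of $v$.} Let $N$ be a large even integer, $v_N=1/N$ and $s_j=(-1)^j$. For $j\ge N$, leg $j$ starts at $v_j$ and repeats the map
\[
v\mapsto v'=v+2m\eta s_jv^{3m-1}
\]
until $v\ge2/j$ if $j$ is even, or until $v\le1/j$ if $j$ is odd. Call its last value $v_{j+1}$. For $N$ large, $|v'-v|\le v/4$ whenever $0<v\le3/N$. By induction, leg $j$ stays in $(0,3/j]$ and has a finite number $T_j\ge1$ of steps. An even leg ends in $[\frac2j,\frac5{2j}]$, so each odd leg $j$ moves $v$ by at least $1/j$.

\emph{The iterates.} Put $\zeta_j=(3/j)^m$ and $y_j=(s_jv_j^m,\,v_j,\,(1+\eta)^{-T_j}\zeta_j)$, and let $x_0=y_N$. Stage $j$ starts at $y_j$ and runs as follows.
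\begin{itemize}
\item[(a)] For $T_j$ steps, let $v$ follow leg $j$, keep $u=s_jv^m$, and multiply $z$ by $1+\eta$ at each step. At the end, $v=v_{j+1}$ and $z=\zeta_j$.
\item[(b)] Then, while $z\le\frac14$, toss an independent coin at each step. With probability $p$, jump to $y_{j+1}$ and begin stage $j+1$. Otherwise keep $(u,v)$ and multiply $z$ by $1+\eta$.
\item[(c)] If $z$ exceeds $\frac14$, use exact gradients from then on.
\end{itemize}
For $N$ large, all points produced by (a) and (b) lie in $Q$ and have $z>0$, so \eqref{grad} applies to them.

\emph{Verification of \eqref{relative}.} In (a), only $u$ deviates from the exact gradient step, and
\[
\|e_k\|=\frac{|(v')^m-v^m|}{\eta}\le m(3/N)^{m-1}\frac{|v'-v|}\eta\le m(3/N)^{m-1}\|\nabla f(x_k)\| .
\]
In (b), we have $v^m\le\zeta_j\le z\le\|\nabla f(x_k)\|$. A step without a jump therefore has
\[
\|e_k\|=2mv^{3m-1}\le2m(3/N)^{2m-1}\|\nabla f(x_k)\| .
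\]
For $N$ large, both bounds give $\|e_k\|^2\le\frac c2\|\nabla f(x_k)\|^2$. A jump has length at most $2v^m+z\le3z$, so its error satisfies
\[
\|e_k\|\le(1+3/\eta)\|\nabla f(x_k)\|\le7L\|\nabla f(x_k)\| .
\]
Since $49L^2p=c/2$, and $e_k=0$ in (c), inequality \eqref{relative} holds in all cases.

\emph{Boundedness and nonstationarity.} The points produced by (a) and (b) are not stationary, because $z>0$. In (c), the map $x\mapsto x-\eta\nabla f(x)$ is injective, as $\eta L<1$, and it fixes every stationary point. So it never sends a nonstationary point to a stationary one. Hence no iterate is stationary. In particular, all iterates lie in the support of $f$.

\emph{Length.} Stage $j$ reaches (c) only after $\ell$ consecutive tosses without a jump, where $\ell$ is the least integer with $(1+\eta)^\ell\zeta_j>\frac14$. This has probability at most
\[
(1-p)^\ell=(1+\eta)^{-\kappa\ell}<(4\zeta_j)^\kappa\le4^\kappa(3/j)^2 .
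\]
For $N$ large, these bounds sum over $j\ge N$ to at most $\frac12$. So with probability at least $\frac12$ every leg is traversed, and the length is then at least $\sum_{j>N,\ j\text{ odd}}1/j=\infty$.
\end{proof}

\end{document}
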